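# A square-root law for memory-dependent abstractions of dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far beyond its memory $\ell$ the Markov abstraction of a stationary system with finitely many outputs can be guaranteed to remain accurate. Let $k(\ell)$ be nondecreasing. If $\sum_\ell k(\ell)^{-2}$ diverges, the probability of a spurious word at horizon $\ell+k(\ell)$ always tends to zero along a subsequence of memories. If the series converges, one additional binary output can make this probability tend to one along all memories. Such an output exists for every continuous map of a compact set whose invariant initial distribution gives no mass to periodic points. As a consequence, comparing successive abstractions can indicate convergence while almost all the words they generate are spurious.

## 1 Introduction

Abstraction methods replace a dynamical system by a finite model on which temporal properties can be checked [1]. Banse, Romao, Abate and Jungers [2] build such a model $\Sigma_\ell$ from the output statistics of a system $\Sigma$, as a Markov chain that remembers the last $\ell$ outputs. Their error $d_h(\Sigma_\ell,\Sigma)$ amounts, in the stationary case, to the probability that the chain produces by time $h$ a *spurious* word, one that has probability zero for the system. They observe that this error vanishes for $h=\ell$, and they state a qualitative convergence theorem for continuous observable systems. They also suggest, as a heuristic, estimating the error by $d_h(\Sigma_\ell,\Sigma_{\ell+1})$.

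A model is useful mainly on words longer than those used to build it. To see what can go wrong there, imagine a signal that lists a $\sqrt\ell\times\sqrt\ell$ array of random bits by rows and then by columns. Every row shares a bit with every column. Two stretches of length about $\sqrt\ell$ therefore constrain each other even at distance about $\ell$, and a chain that has forgotten the first may contradict it in the second.

In this paper we show that $\sqrt\ell$ is the true threshold. For a nondecreasing function $k$, there is a stationary system with
$$d_{\ell+k(\ell)}(\Sigma_\ell,\Sigma)\to1\qquad\text{if and only if}\qquad\sum_\ell k(\ell)^{-2}<\infty .$$
For instance, every stationary system can be extrapolated by $\sqrt\ell$ steps at most memories, and by $\sqrt{\ell\log\ell}$ steps along a subsequence. Extrapolation by $\sqrt\ell\,\log\ell$ steps can fail at every large memory.

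The failure needs no special dynamics. Given any continuous map of a compact set with an aperiodic invariant measure, we obtain it by adding one sensor, the indicator of a small open set with negligible boundary. Adding a sensor preserves observability, so the hypotheses of [2] do not prevent it. No other choice of transition probabilities makes a chain of memory $\ell$ accurate in total variation either.

Later work on these abstractions provides adaptive refinements [3], and upper bounds on the error in the state distribution of ergodic stochastic systems [4]. Lower bounds on the size of finite abstractions appear in [5]. In probability, Markov approximations have been bounded in the $\bar d$-metric under conditions on the transition kernel [6], and the estimation of memory from samples is studied in [7]. Closest to our question is [8], which determines the memory needed for average one-step prediction in terms of mutual information, using a different hard process for each window length. We consider whole words, and one system must defeat all large memories. To our knowledge, the threshold above is new.

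Several ingredients are borrowed. The positive half is a short consequence of the known summability of the predictability gain [9]. Repeating random bits to create long-range dependence is in the spirit of [10], and our nested schedule resembles a Toeplitz construction [11]. To simulate coin tosses in a deterministic system we use the random labelling argument of Abért and Weiss [12].

Section 2 fixes the setting and describes the sensor. Section 3 contains the main results, Section 4 two examples, and Section 5 the remaining questions.

## 2 Definitions and methodology

### 2.1 Definitions

A system $\Sigma$ is given by
$$x_{t+1}\sim T(\cdot\mid x_t),\qquad y_t=H(x_t)\in\mathcal A,\qquad x_0\sim\mu,$$
where $T$ is a stochastic kernel, $H$ is Borel and $\mathcal A$ is finite. It is *deterministic* if $x_{t+1}=F(x_t)$. A deterministic system is *observable* if any two trajectories with the same outputs are asymptotic. The following assumption is in force throughout.

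**Assumption 1 (Stationarity).** The distribution $\mu$ is invariant.

We write $P(w)$ for the probability of an output word $w$, and $P_h$ for the law of $y_0\dots y_h$. As in [2], these probabilities are taken to be known exactly. Logarithms are natural, and the total variation distance $\mathrm{TV}$ takes values in $[0,1]$. Two random variables are *$\delta$-close* if their laws are at distance at most $\delta$.

**Definition 1 ([2]).** For two systems with output laws $P_h$ and $P'_h$,
$$d_h(\Sigma,\Sigma')=P_h\{w:P'_h(w)=0\}+P'_h\{w:P_h(w)=0\}.$$

**Definition 2.** For a Borel set $E$ of states, $\Sigma^E$ is the system $\Sigma$ with output map $(H,\mathbf 1_E)$.

### 2.2 Markov chains with memory

**Definition 3.** The abstraction $\Sigma_\ell$ has, for $h\ge\ell$, the output law
$$Q^\ell_h(y_0\dots y_h)=P(y_0\dots y_{\ell-1})\prod_{t=\ell}^h\frac{P(y_{t-\ell}\dots y_t)}{P(y_{t-\ell}\dots y_{t-1})},\qquad \frac00:=0.\tag{1}$$

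This is the model of [2] under Assumption 1. It is stationary, and any $\ell+1$ consecutive letters have the same law as in $\Sigma$. Every word of $\Sigma$ has positive probability under (1). Hence $d_h(\Sigma_\ell,\Sigma)$ is the $Q_h^\ell$-probability of the spurious words, and it is nondecreasing in $h$.

We also consider the class $\mathcal M^\ell_h$ of *all* laws on $\mathcal A^{h+1}$ under which each letter depends on the past only through the last $\ell$ letters. The initial distribution is arbitrary and the transitions may depend on time. Under such a law, two segments separated by at least $\ell$ letters are conditionally independent given the letters between them.

### 2.3 Construction of the sensor

Fix a deterministic system, a number $\eta>0$, and a nondecreasing $k:\mathbb N\to\mathbb N$ with $\sum_\ell k(\ell)^{-2}<\infty$, where $\mathbb N=\{1,2,\dots\}$. The sensor has infinitely many *levels*. Level $n$ handles the memories in $[N_n,N_{n+1})$, where $N_n=100^n$. About every $p_n$ steps, it writes a message of $L_n$ symbols within a slot of $\lambda_n$ steps.

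**Lemma 1.** *There are $n_0$ and, for $n\ge n_0$, positive integers $p_n,\lambda_n,r_n$ and numbers $u_n\in(0,1]$ such that, with*
$$m_n=\lceil N_{n+1}/p_n\rceil+1,\qquad L_n=2m_nr_n+n+3,\qquad\theta_n=\lambda_n/p_n,$$

*(a) $3p_n\le k(N_n)$, $\;5p_n\le N_n$, $\;r_n\to\infty$ and $\sum_{n\ge n_0}4L_n/p_n<\eta$;*

*(b) $\theta_n\le1/5$, $\;\theta_n\to0$ and $\sum_n\theta_n=\infty$;*

*(c) $12L_n\le u_n\lambda_n$, $\;u_{n+1}\le(1-2\theta_n)u_n$ and $u_{n+1}\lambda_{n+1}\ge7u_n\lambda_n$.*

*Proof.* We use Dini's theorem: if $b_n>0$ is summable and $B_n=\sum_{i\ge n}b_i$, then $\sum b_n/B_n^\kappa$ converges for $\kappa<1$ and diverges for $\kappa=1$.

By Cauchy condensation, $c_n=N_n/k(N_n)^2$ is summable. We first smooth this sequence. Put
$$\tau_i=\Big(\sum_{j\ge i}c_j\Big)^{1/2},\qquad a_n=\sum_ic_i\,e^{-\tau_i|n-i|}.$$
Then $a_n\ge c_n$ and $\sum_na_n\le\sum_ic_i(1+2/\tau_i)<\infty$. Fix $i_0$. Since $\tau_i$ is strictly decreasing, the terms of $a_n$ with $i<i_0$ are $o(a_n)$. Every other term changes by a factor between $e^{-\tau_{i_0}}$ and $e^{\tau_{i_0}}$ when $n$ increases by one. Letting $i_0\to\infty$ gives $a_{n+1}/a_n\to1$. The tails $R_n=\sum_{i\ge n}a_i$ therefore satisfy $a_n/R_n\to0$ and $R_{n+1}/R_n\to1$.

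Now set
$$p_n=\Big\lfloor\frac{10^n}{3\sqrt{a_n}}\Big\rfloor,\qquad\lambda_n=\Big\lfloor\frac{p_na_n}{4R_n}\Big\rfloor,\qquad r_n=\lceil R_n^{-1/4}\rceil,\qquad u_n=R_n^{1/2}.$$
The inequality $a_n\ge c_n$ gives $3p_n\le k(N_n)$. Each of $p_n,\lambda_n,m_n$ equals $10^{n+o(n)}$, and
$$\frac{L_n}{p_n}\sim\frac{1800\,a_n}{R_n^{1/4}},\qquad\theta_n\sim\frac{a_n}{4R_n},\qquad\frac{L_n}{u_n\lambda_n}\sim7200\,R_n^{1/4},\qquad\frac{u_{n+1}\lambda_{n+1}}{u_n\lambda_n}\to10.$$
Moreover $u_{n+1}/u_n=(1-a_n/R_n)^{1/2}\le1-2\theta_n$. By Dini's theorem, all the claims hold once $n_0$ is large. ∎

It is convenient to run time backwards. Let $(\omega_t)_{t\in\mathbb Z}$ be the stationary process with $\omega_t\sim\mu$ and $\omega_{t-1}=F(\omega_t)$. Then $\omega_t$ determines all earlier terms, whether or not $F$ is invertible.

Level $n$ uses two Borel functions $\psi_n,\varphi_n$ from states to $\{0,1\}$, which are chosen in Section 3. Its *ticks* are the elements of
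$$C_n=\{t:\psi_n(\omega_{t-5})=1\}.$$
We require that, along every orbit, they be at least $p_n$ apart. Each tick $t$ opens a *slot* $[t,t+\lambda_n)$. A time is *$n$-free* if it lies in no slot of a level in $[n_0,n)$. A *block* is a set of six consecutive times.

**Lemma 2.** *Every slot of level $n$ contains $L_n$ disjoint blocks of $n$-free times.*

*Proof.* Let $f_n(I)$ be the largest number of disjoint $n$-free blocks in a finite interval $I$. We prove by induction that
$$6f_n(I)\ge u_n(|I|-\lambda_n/2).\tag2$$
For $n=n_0$ all times are free, and (2) holds because $\lambda_{n_0}\ge10$.

The interval $I$ meets $q\le|I|/p_n+2$ slots of level $n$. Removing them leaves at most $q+1$ intervals, of total length at least $|I|-q\lambda_n$. Applying (2) to each of these and using Lemma 1(c),
$$6f_{n+1}(I)\ge u_n\big((1-\tfrac32\theta_n)|I|-\tfrac72\lambda_n\big)\ge u_{n+1}(|I|-\lambda_{n+1}/2).$$
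For a slot $I$ of level $n$, (2) gives $f_n(I)\ge u_n\lambda_n/12\ge L_n$. ∎

**Algorithm 1 (The signal $z$).** For every slot of every level $n\ge n_0$:

1. Select $L_n$ disjoint $n$-free blocks in the slot, greedily from the left. The first time $o$ of the first block is the *opening time*.
2. Write in these blocks, one symbol per block, the *message*
$$\langle\;1^n\,0\;\;\alpha_1\dots\alpha_{m_n}\;\;\beta_1\dots\beta_{m_n}\;\rangle,\qquad\alpha_j,\beta_j\in\{0,1\}^{r_n}.$$
Encode $\langle$ as $010000$, $\rangle$ as $011000$, and a bit $b$ as $0111b0$. The header $1^n0$ identifies the level.
3. The bits of the $\alpha_j$ are *fresh*: if the digit $b$ of such a bit falls at time $t$, then $b=\varphi_n(\omega_t)$.
4. If a message of level $n$ opens at a time $o'$ with $|o-jp_n-o'|<2\lambda_n$, let $\beta_j$ be a copy of its $\alpha_j$. Otherwise let $\beta_j=0^{r_n}$.

Set $z_t=0$ at all remaining times.

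Selected blocks never overlap, because each level avoids the slots of the lower ones.

**Lemma 3.** *The signal has the following properties.*

*(a) Step 4 is unambiguous. A fresh bit of level $n$ is copied at most once, after a positive delay smaller than $2N_{n+1}$.*

*(b) There is a Borel function $\zeta$ such that $z_t=\zeta(\omega_t)$.*

*(c) Whatever the values of the fresh bits, the openings are the occurrences of $010000$, and each message can be decoded from left to right starting at its opening, without using earlier digits.*

*Proof.* (a) Two openings of level $n$ are more than $p_n-\lambda_n\ge4\lambda_n$ apart. For given $j$, each of $o,o'$ therefore determines the other. The earlier message ends before $o'+\lambda_n<o$. The delay is less than $m_np_n+3\lambda_n\le N_{n+1}+3p_n<2N_{n+1}$.

(b) The state $\omega_t$ determines all ticks up to time $t+5$, and hence all selected blocks that start by time $t$. It also determines all fresh bits up to time $t$. This rule commutes with time shifts and makes sense for every state.

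(c) Maximal runs of ones correspond to symbols: lengths $1,2,3,4$ stand for $\langle,\rangle,0,1$. No other message of level at least $n$ has a symbol between the brackets of a message of level $n$. A slot of lower level that meets this stretch lies inside it, because both brackets occupy $n$-free times. Messages are thus properly nested, and one decodes by counting open brackets and skipping the inner messages. ∎

## 3 Technical Results

We begin with an inequality that is valid for stochastic as well as deterministic systems.

**Proposition 1.** *Let $k,s:\mathbb N\to\mathbb N$, with $s\le k$ and $s$ nondecreasing. Let $D_\ell$ be the Kullback–Leibler divergence $\mathrm{KL}\big(Q^{\ell+s(\ell)}_{\ell+k(\ell)}\,\big\|\,Q^\ell_{\ell+k(\ell)}\big)$. For every stationary system,*
$$d_{\ell+k(\ell)}(\Sigma_\ell,\Sigma_{\ell+s(\ell)})\le D_\ell\qquad\text{and}\qquad\sum_{\ell\ge1}\frac{D_\ell}{k(\ell)s(\ell)}\le\log|\mathcal A|.$$

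*Proof.* Write $Q'$ and $Q$ for the laws of memory $\ell+s(\ell)$ and $\ell$. The support $S$ of $Q'$ lies in that of $Q$. Jensen's inequality gives $D_\ell\ge-\log Q(S)\ge1-Q(S)$, which is the first claim.

Let $e_i$ be the conditional entropy of $y_i$ given $y_0\dots y_{i-1}$. By stationarity, $\log|\mathcal A|\ge e_0\ge e_1\ge\dots\ge0$. Under $Q'$, words of length at most $\ell+s(\ell)+1$ have their true law, so the chain rule gives
$$D_\ell=\sum_{t=\ell+1}^{\ell+k(\ell)}\big(e_\ell-e_{\min(t,\,\ell+s(\ell))}\big)\le k(\ell)\big(e_\ell-e_{\ell+s(\ell)}\big).\tag3$$
The series is therefore at most
$$\sum_{i\ge2}(e_{i-1}-e_i)\sum_{\ell:\ \ell<i\le\ell+s(\ell)}\frac1{s(\ell)}.$$
Let $\ell_0$ be the least index in the inner sum. That sum has at most $i-\ell_0\le s(\ell_0)$ terms, each at most $1/s(\ell_0)$. It is thus at most one, and the outer sum telescopes. ∎

Our main result says that the extrapolation range given by this inequality cannot be enlarged.

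**Theorem 1.** *Let $k:\mathbb N\to\mathbb N$ be nondecreasing, and write $h=\ell+k(\ell)$.*

*(i) If $\sum_\ell k(\ell)^{-2}=\infty$, then every stationary system has a sequence of memories $\ell\to\infty$ along which $d_h(\Sigma_\ell,\Sigma)\to0$ and $\mathrm{TV}(P_h,Q^\ell_h)\to0$.*

*(ii) Suppose that $\sum_\ell k(\ell)^{-2}<\infty$. Let $\Sigma$ be deterministic, where $F$ is a continuous self-map of a compact subset $X$ of a Euclidean space and the invariant measure $\mu$ gives no mass to periodic points. For every $\eta>0$ there is a set $E$, open in $X$, with $\mu(E)<\eta$ and $\mu(\partial E)=0$, such that*
$$\lim_{\ell\to\infty}d_h(\Sigma^E_\ell,\Sigma^E)=1\qquad\text{and}\qquad\lim_{\ell\to\infty}\ \inf_{Q\in\mathcal M^\ell_h}\mathrm{TV}(P^E_h,Q)=1 .$$
*Here $P_h^E$ is the output law of $\Sigma^E$, and the boundary is taken in $X$.*

For part (ii) we need functions of the state that imitate coins and clocks. Call a finite-valued Borel function on $X$ *regular* if it is locally constant at $\mu$-almost every point. A function of finitely many regular functions is regular. So is $\varphi\circ F$ for regular $\varphi$, since $F$ is continuous and preserves $\mu$. The first part of the next lemma adapts [12], and the second is a form of Rokhlin's lemma.

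**Lemma 4.** *Under the hypotheses of Theorem 1(ii), let $V$ be a countably valued measurable function of $\omega$, let $I$ be a finite interval, and let $\delta>0$.*

*(a) For every law $\pi$ on $\{0,1\}$ there is a regular $\varphi$ such that $(V,(\varphi(\omega_t))_{t\in I})$ is $\delta$-close to $V$ together with an independent sample from $\pi^I$.*

*(b) For every $p\in\mathbb N$ there is a regular $\psi$ such that the elements of $C=\{t:\psi(\omega_{t-5})=1\}$ are at least $p$ apart along every orbit, and $(V,C\cap I)$ is $\delta$-close to $(V,(U+p\mathbb Z)\cap I)$. Here $U$ is uniform on $\{0,\dots,p-1\}$ and independent of $V$.*

*Proof.* (a) Cut $X$ along a grid of mesh $\varepsilon$ whose hyperplanes are $\mu$-null. Label the cells independently with law $\pi$. This gives a random regular function $\varphi$.

Let $\omega'$ be an independent copy of $\omega$. The measure $\mu$ has no atoms, because an atom would be periodic by Poincaré recurrence. Hence the $2|I|$ points $\omega_t,\omega'_t$, $t\in I$, are almost surely distinct. With probability tending to one as $\varepsilon\to0$, they lie in distinct cells and so receive independent labels.

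It follows that $Z_{v,w}=\mathbb P(V=v,\ (\varphi(\omega_t))_{t\in I}=w\mid\varphi)$ has mean tending to $\mathbb P(V=v)\pi^I(w)$, and second moment tending to the square of this number. It therefore converges to this number in $L^2$. The total variation distance in question is $\sum_{v,w}(\mathbb P(V=v)\pi^I(w)-Z_{v,w})^+$, and its mean tends to zero by dominated convergence. Some labelling thus works.

(b) Given $\varphi$ and $M$, put $\psi(x)=1$ if the least $i\ge0$ with $\varphi(F^ix)=1$ exists and belongs to $\{p,2p,\dots,Mp\}$, and $\psi(x)=0$ otherwise. Call $t$ a reset if $\varphi(\omega_{t-5})=1$. Two elements of $C$ either share their latest reset, or the second comes at least $p$ steps after a reset that follows the first. In both cases they are at least $p$ apart.

Suppose that resets occurred with probability $M^{-1/2}$, independently of each other and of $V$. As $M\to\infty$, with probability tending to one there is no reset in $I$, and the last earlier reset is between $p$ and $Mp-|I|$ steps before $\min I$. Its residue modulo $p$ is asymptotically uniform. The conclusion therefore holds with error $\delta/2$ for some $M$. Since $C\cap I$ involves finitely many labels, part (a) with error $\delta/2$ supplies a suitable $\varphi$. ∎

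*Proof of Theorem 1.* For (i), take $s=k$ in Proposition 1 and note that $Q^h_h=P_h$. Divergence of the series forces $\liminf D_\ell=0$. This bounds $d_h$, and Pinsker's inequality bounds the total variation.

For (ii) we use Algorithm 1. Put $I_n=[-2N_{n+1},2N_{n+1}]$ and $\delta_n=N_{n+1}^{-2}$.

**Step 1: the clocks.** Choose $\psi_n$ inductively by Lemma 4(b), with parameters $p_n,I_n,\delta_n$ and with $V$ the indicator that time $0$ is $n$-free. The probability $v_n$ of this event is nonincreasing in $n$, and
$$v_{n+1}\le(1-\theta_n)v_n+\delta_n.$$
Thus $\sum\theta_nv_n<\infty$, and Lemma 1(b) gives $v_n\to0$.

**Step 2: the fresh bits.** The clocks alone determine the *role* $\rho_t$ of each time. This is either a prescribed value of $z_t$, or a pair $(i,t')$ indicating that $z_t=\varphi_i(\omega_{t'})$. Let
$$K_n=\big(C_n\cap I_n,\ (\rho_t,H(\omega_t))_{t\in I_n}\big).$$
Choose $\varphi_n$ inductively by Lemma 4(a), with the uniform law $\pi$, parameters $I_n,\delta_n$, and
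$$V_n=\big(K_{n_0},\dots,K_n,\ (\varphi_i(\omega_t))_{n_0\le i<n,\ t\in I_n}\big).$$
This completes the definition of $\zeta$. Put $Y_t=(H(\omega_t),z_t)$. For a given $n$, let $\tilde Y$ be obtained from $Y$ by replacing all fresh bits of levels at least $n$ by independent fair coins, independent of $\omega$, and updating their copies. We claim that
$$\big(C_n\cap I_n,\ Y_0\dots Y_{2N_{n+1}}\big)\ \text{ is $2\delta_n$-close to }\ \big(C_n\cap I_n,\ \tilde Y_0\dots\tilde Y_{2N_{n+1}}\big).\tag4$$

Write $\Phi_i=(\varphi_i(\omega_t))_{t\in I_i}$. For $i\ge n$, the variable $V_i$ determines $V_n,\Phi_n,\dots,\Phi_{i-1}$. Replacing $\Phi_i,\Phi_{i-1},\dots,\Phi_n$ by coins, in this order, thus changes the law of $(V_n,\Phi_n,\dots,\Phi_i)$ by at most $\delta_n+\dots+\delta_i\le2\delta_n$. The bound passes to the infinite sequence $(V_n,\Phi_n,\Phi_{n+1},\dots)$, because total variation can be computed on a generating algebra. By Lemma 3(a), a role $(i,t')$ of a time in $[0,2N_{n+1}]$ has $t'\in I_{\max(i,n)}$. The left side of (4) is therefore a function of this sequence, which proves the claim.

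**Step 3: the set $E$.** Let $O_n$ be the set of states $\omega_0$ for which time $0$ is not $n$-free. On $O_n$, the function $\zeta$ agrees with the function obtained by using only the levels below $n$. That function and $\mathbf 1_{O_n}$ depend on finitely many of the $\psi_i\circ F^a$ and $\varphi_i\circ F^a$, so both are regular. Since $\mu(O_n)=1-v_n\to1$, the function $\zeta$ is regular.

Let $E$ be the interior of $\{\zeta=1\}$. Then $\mathbf 1_E=\zeta$ almost everywhere and $\mu(\partial E)=0$. A given time is a tick of level $n$ with probability at most $1/p_n$, and each such tick accounts for at most $4L_n$ ones. By stationarity, $\mu(E)\le\sum_n4L_n/p_n<\eta$.

The process $Y$ is the output of $\Sigma^E$ read backwards. Formula (1) commutes with reversal: it is the product over all windows of length $\ell+1$, divided by the product over the interior windows of length $\ell$. The conditional independence noted in Section 2.2 is also unaffected by reversal. We may therefore work with $Y$, and from now on $P$ denotes its law.

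**Step 4: two messages that must agree.** Let $N_n\le\ell<N_{n+1}$ with $n\ge n_0$, and drop the subscript from $p_n,\lambda_n,r_n,\theta_n,\delta_n$. Put $j=\lceil\ell/p\rceil+1\le m_n$. We consider words $W_1W_2W_3$ whose three parts occupy the times
$$[0,p),\qquad[p,jp),\qquad[jp,(j+1)p).$$
The middle part has length at least $\ell$. The total length is less than $\ell+3p\le\min(h,2N_{n+1})$. Both errors can only decrease on passing to a subword, so it suffices to bound them from below for these words.

Let $G_0$ be the event that $C_n\cap I_n=(\sigma+p\mathbb Z)\cap I_n$ for some $\sigma\in[0,p)$. Let $G$ be the event that, in addition, $\sigma\le p-\lambda$. By Step 1,
$$\mathbb P(G_0)\ge1-\delta,\qquad\mathbb P(G)\ge1-\theta-\delta.$$
On $G$, each segment $[ip,(i+1)p)$ with $0\le i\le j$ contains exactly one complete message of level $n$. The offsets of these openings within their segments differ by less than $\lambda$.

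Let $S$ be the set of words in which $W_1$ and $W_3$ each contain exactly one complete message of level $n$, with offsets differing by less than $2\lambda$. Let $f(W_1)$ be the field $\alpha_j$ of the message in $W_1$, and $g(W_3)$ the field $\beta_j$ of the message in $W_3$. Each is set to $0^r$ if its segment does not contain exactly one such message. By Lemma 3(c) and step 4 of Algorithm 1,
$$\text{every word in $S$ with $f(W_1)\ne g(W_3)$ is spurious.}\tag5$$

**Step 5: the abstraction writes both messages.** Let $Q$ be the law (1), and put $i=\lfloor j/2\rfloor$. Segments $0$ and $i$ lie in a common window of length at most
$$(j+3)p/2<(\ell+5p)/2\le\ell,$$
and so do segments $i$ and $j$. On each of these windows $Q$ agrees with $P$. For each of the two pairs, with $Q$-probability at least $\mathbb P(G)$, both segments contain exactly one complete message of level $n$ and the offsets differ by less than $\lambda$. Hence
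$$Q(S)\ge1-2(\theta+\delta).\tag6$$

**Step 6: the messages disagree.** Call a time $t$ of $W_3$ *critical* if the letters of $W_3$ before $t$ show that $z_t$ is a bit of $\beta_j$ in the first message of level $n$ opened in $W_3$. This means that the decoder of Lemma 3(c) has just read the prefix $0111$ of the corresponding block. Whether $t$ is critical depends only on the context $w$ formed by the $\ell$ letters before $t$. Under $Q$, the part $W_3$ has its true law. So almost every word in $S$ has exactly $r$ critical times, and they carry $g(W_3)$.

In $\tilde Y$, being critical does not depend on the coins. On $G_0$, the digit at a critical time is a copy of a coin written more than $jp-\lambda>\ell$ steps earlier. By Lemma 3(a) this coin appears nowhere else. The digit is therefore fair, given $\omega$ and the context. The event $G_0^c$ and the approximation (4) contribute at most $\delta$ and $4\delta$ to the following sum, so for each fixed $t$
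$$\sum_{w\text{ making }t\text{ critical}}\big|P(w,\,z_t=1)-P(w,\,z_t=0)\big|\le5\delta .$$
Call such a context *biased* if one value of $z_t$ has conditional probability above $2/3$. Its term in the sum then exceeds $P(w)/3$. The biased contexts at time $t$ thus have probability at most $15\delta$ under $P$, and hence also under $Q$. The $Q$-probability that some critical time has a biased context is at most $15p\delta$.

Now draw the word from $Q$ letter by letter. The string $f(W_1)$ is known before $W_3$ begins, and each critical time is recognised before its letter is drawn. If its context is not biased, the digit matches the corresponding bit of $f(W_1)$ with conditional probability at most $2/3$. The probability of $r$ such matches is at most $(2/3)^r$. With (5) and (6), this gives
$$d_h(\Sigma^E_\ell,\Sigma^E)\ge1-2(\theta_n+\delta_n)-15p_n\delta_n-(2/3)^{r_n},$$
which tends to one by Lemma 1.

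**Step 7: arbitrary chains.** Let $P^\circ$ be the law of $(W_2,f,g)$ for $\tilde Y$, conditioned on $G$. By (4) it is within $\theta+3\delta$ of the true law of this triple. On $G$, the $r$ coins forming $f$ appear only in $W_1$ and, as $g$, in $W_3$. So under $P^\circ$ we have $f=g$, and this string is uniform and independent of $W_2$.

Let $Q^\circ$ be the law of the triple under any chain of memory $\ell$. Given $W_2=w$, the strings $f$ and $g$ are independent, with laws $\pi_w$ and $\pi'_w$, say. Using $\min(a,b)\le\sqrt{ab}$ and then the Cauchy–Schwarz inequality twice,
$$1-\mathrm{TV}(P^\circ,Q^\circ)\le\sum_w\sum_{b\in\{0,1\}^r}\sqrt{P^\circ(w)\,2^{-r}\,Q^\circ(w)\,\pi_w(b)\,\pi'_w(b)}\le2^{-r/2}.$$
Every law in $\mathcal M^\ell_h$ is therefore at distance at least $1-2^{-r_n/2}-\theta_n-3\delta_n$ from $P^E_h$, and this tends to one. ∎

The two results together show that the distance between successive abstractions cannot serve as an error estimate in general, even if many refinements are compared at once.

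**Corollary 1.** *For $1/2<c\le1$, put $h=\ell+\lceil\ell^c\rceil$ and $\ell'=\ell+\lceil\ell^{1-c}\rceil$. For every stationary system and every threshold $\varepsilon>0$, the memories $\ell$ with $d_h(\Sigma_\ell,\Sigma_{\ell'})\le\varepsilon$ have natural density one. Yet every system as in Theorem 1(ii) has a sensor $E$ for which $d_h(\Sigma^E_\ell,\Sigma^E)\to1$ for all such $c$.*

*Proof.* Since $\lceil\ell^c\rceil\lceil\ell^{1-c}\rceil\le4\ell$, Proposition 1 gives $\sum_\ell d_h(\Sigma_\ell,\Sigma_{\ell'})/\ell<\infty$. By Kronecker's lemma the Cesàro means of these distances tend to zero, which proves the first claim. For the second, apply Theorem 1(ii) with $k(\ell)=\lceil\sqrt\ell\log(\ell+1)\rceil$ and use monotonicity in the horizon. ∎

The case $c=1$ is the comparison suggested in [2]. For $\Sigma^E$, the estimate $d_{2\ell}(\Sigma^E_\ell,\Sigma^E_{\ell+1})$ is small at most memories, while the true error tends to one.

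## 4 Examples

Both examples use $k(\ell)=\lceil\sqrt\ell\log(\ell+1)\rceil$ and normalised Lebesgue measure.

**Example 1 (Sturmian system).** As in [2], let $F$ rotate the circle by an irrational fraction of a turn, and let $H$ indicate a half-open arc whose length is the rotation angle. There are $\ell+2$ words of length $\ell+1$, so $e_\ell\le\log(\ell+2)/(\ell+1)$. By (3),
$$d_{\ell+k(\ell)}(\Sigma_\ell,\Sigma)\le\frac{k(\ell)\log(\ell+2)}{\ell+1}\to0.$$
After adding the sensor of Theorem 1, the same error tends to one. The new system is still a continuous observable system on a compact set. It has zero entropy, and each output word locates the state at least as precisely as before.

**Example 2 (Tent map).** Let $F(x)=1-|2x-1|$ on $[0,1]$ and $H=\mathbf 1_{[1/2,1]}$. The system is observable and its outputs are independent fair bits, so $\Sigma_1$ is exact at every horizon. Theorem 1 gives a sensor that fires with arbitrarily small probability, after which every chain of memory $\ell$ has total variation error $1-o(1)$ at horizon $\ell+k(\ell)$. Since $E$ is open, this sensor can be written as the test $\gamma(x)>0$ for a $C^\infty$ function $\gamma$.

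## 5 Conclusions

For stationary systems, the exactness of memory-dependent abstractions at horizon $\ell$ extends to approximate accuracy at horizon $\ell+k(\ell)$, along a subsequence, precisely for those nondecreasing $k$ with $\sum_\ell k(\ell)^{-2}=\infty$. Continuity, compactness and observability do not enlarge this range, nor do they validate the comparison of successive abstractions.

Our sensor is tailored to the system, and we have no bound on the number of its connected components. We do not know whether the exponent $1/2$ is attained by a piecewise affine system that preserves Lebesgue measure and has finitely many polyhedral output cells.
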